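# Fair Quantile Regression under Demographic Parity: Crossing and the Price of Preventing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under demographic parity, the minimizers of the pinball risk at different quantile levels are ordered when the conditional laws of the response increase with a scalar score. We determine how much of this survives without that assumption, for predictors that may use the protected attribute and may randomize. The optimal fair predictors at levels $\tau<\tau'$ never cross in a group whose population share exceeds $1-(\tau'-\tau)$. For any smaller share they can cross on all but an arbitrarily small fraction of the group, even in a Gaussian location-scale model. We then find, up to universal constants, the worst-case cost of forbidding crossing while keeping parity at every level. With $m$ equally spaced levels and group shares at least $r$, the price of fairness is multiplied by order $m^2/r$. With all levels and a response in $[0,1]$, a price $\delta$ becomes $\min\{\delta^{1/3},(\delta/r)^{1/2}\}$. The upper bounds hold for any number of groups and come from two label-free procedures. The matching lower bounds need only two groups.

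## 1 Introduction

Demographic parity asks that a prediction have the same distribution in every protected group. Under squared loss, the best predictor with this property is described by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Feng et al. (2026) extended the description to general losses, with quantile regression as a leading application.

Quantiles are usually reported together, as the ends of an interval or as a predictive distribution, and such a report makes sense only if they are ordered. In the model of Feng et al. (2026), ordering is automatic. For the pinball loss, their assumptions say that the conditional law of the response increases stochastically with one latent score. The optimal fair predictor at level $\tau$ is then the conditional $\tau$-quantile of the response given the within-group rank of that score. They leave open what happens with several latent parameters, as in a location-scale model.

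We show that outside the scalar model, optimality under parity conflicts with ordering, and we measure the conflict. There are two main findings.

First, crossing occurs at the population level, with a sharp threshold in the size of the group. For example, take the interval between the optimal fair 5% and 95% predictors. It is never empty in a group making up more than 10% of the population. In any smaller group, it can be empty for nearly everyone.

Second, we give matching upper and lower bounds on the risk of the best family that is both fair and non-crossing. For a bounded response and all quantile levels, the price of fairness can grow to its square root when the group shares are fixed, and to its cube root when they are arbitrary. The lower bounds apply to every method that builds one fair representation, of any dimension, and reads all quantiles from it. They therefore limit any extension of the rank-based characterization that keeps this form.

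### 1.1 Related works

Crossing of estimated quantiles has been known since Bassett and Koenker (1982). Remedies include sequential and joint constrained fitting (Wu and Liu, 2009; Bondell et al., 2010) and sorting (Chernozhukov et al., 2010). There the population target is ordered, and sorting does not increase the risk. In our problem the target itself crosses, and sorting can destroy parity.

Liu et al. (2022) build fair prediction intervals by adjusting quantile estimates across groups. Wang et al. (2026) extend Feng et al. (2026) to approximate parity and keep the scalar score. Charpentier et al. (2026) impose parity at selected quantiles of a single squared-loss predictor, which is a different constraint from ours.

The closest phenomenon we know of is due to Divol and Gaucher (2024). For a binary response and predictors that cannot use the protected attribute, they show that optimal fair classifiers need not be nested as the misclassification cost varies. Their condition is related to nestedness in optimal transport (Chiappori et al., 2017). We allow the attribute to be used, consider a real response, and bound the cost of restoring order. We are not aware of earlier bounds on this cost.

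## 2 Problem setup

Let $X$ be the features, $S\in\{0,\dots,K-1\}$ the protected attribute with $K\ge2$, and $Y$ an integrable real response. Write $r_s=\mathbb P(S=s)>0$, and let $\mathbb P_s$ denote probability given $S=s$. A *predictor* is a real measurable function of $(X,S,\xi)$, where $\xi$ is a random seed independent of $(X,S,Y)$. We identify it with the random variable it defines.

Let $F(t)=\mathbb P(Y\le t\mid X,S)$ and $q_\tau=\inf\{t:F(t)\ge\tau\}$. The pinball loss is $\rho_\tau(z)=z(\tau-\mathbf 1\{z<0\})$. It satisfies
$$
\mathbb E[\rho_\tau(Y-q')-\rho_\tau(Y-q)\mid X,S]=\int_q^{q'}\{F(t)-\tau\}\,dt. \tag{1}
$$
Hence the excess risk of a predictor $f$ over $q_\tau$ is
$$
\mathcal E_\tau(f)=\mathbb E\int \ell_\tau(f,t)\,dt,\qquad
\ell_\tau(q,t)=(\tau-F(t))_+\mathbf 1\{q\le t\}+(F(t)-\tau)_+\mathbf 1\{q>t\}. \tag{2}
$$
This is the usual threshold decomposition of the pinball loss (Ehm et al., 2016).

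For $2\le m<\infty$ let $\mathcal T_m=\{j/(m+1):1\le j\le m\}$, and let $\mathcal T_\infty=(0,1)$. Let $\pi_m$ be the uniform distribution on $\mathcal T_m$. A jointly measurable family $f=(f_\tau)_{\tau\in\mathcal T_m}$ has excess risk
$$
\mathcal E(f)=\int\mathcal E_\tau(f_\tau)\,d\pi_m(\tau).
$$
The case $m=3$ gives the quartiles used in the experiments of Feng et al. (2026). For $m=\infty$ and an ordered family, $2\mathcal E$ is the excess continuous ranked probability score (Gneiting and Ranjan, 2011).

**Definition 1 (Fair and non-crossing families).** A predictor is *fair* if its law under $\mathbb P_s$ does not depend on $s$. A family is *fair* if each member is fair. It is *non-crossing* if $\tau\mapsto f_\tau$ is almost surely nondecreasing.

We compare the price of fairness without and with the order constraint:
$$
\Delta_m=\inf_{f\text{ fair}}\mathcal E(f),\qquad
\Delta_m^\uparrow=\inf_{f\text{ fair, non-crossing}}\mathcal E(f).
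$$

**Remark 1 (Randomization).** Our upper bounds use the seed. In our lower bounds, the good crossing families are deterministic, while the bounds on non-crossing families allow randomization. The lower bounds therefore hold under either convention.

## 3 Crossing of optimal fair predictors

The first result locates the group size at which crossing becomes possible. In it, $\alpha$ is the nominal miscoverage of the interval between the two predictions.

**Theorem 1 (Threshold for crossing).** *Let $0<\tau<\tau'<1$ and $\alpha=1-(\tau'-\tau)$.*

*(i) Suppose $f$ and $f'$ minimize $\mathcal E_\tau$ and $\mathcal E_{\tau'}$ among fair predictors. If $r_s>\alpha$, then $\mathbb P_s(f>f')=0$.*

*(ii) For every $r_0\in(0,\alpha)$ and every integer $n\ge2$, there is a two-group model*
$$
Y=\mu(X,S)+\sigma(X,S)\varepsilon,
$$
*with $X$ taking $n$ values and $\varepsilon\sim N(0,1)$ independent of $(X,S)$, in which both minimizers are deterministic and almost surely unique, and $\mathbb P_0(f>f')\ge1-1/n$.*

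In the construction, one type of individual in group 0 moves from the lowest rank to the highest between the two levels. Every other type loses one rank, and this loss outweighs the increase in the level.

The scalar characterization reads all quantiles from one variable that is independent of $S$. The next observation shows that a richer variable cannot avoid the difficulty.

**Proposition 1.** *Let $U$ be a measurable function of $(X,S,\xi)$, with values in any measurable space, that is independent of $S$. Every family $f_\tau=Q_\tau(U)$ satisfies $\mathcal E(f)\ge\Delta_m^\uparrow$. In the model of Theorem 1(ii), the two minimizers are not both functions of any such $U$.*

## 4 Restoring order with fairness constraints

We give two procedures that turn fair predictors $f_1,\dots,f_m$ into fair predictors $g_1\le\dots\le g_m$. Both use only the group shares and the group-wise laws of the vector of predictions.

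### 4.1 Lifting

Set $g_1=f_1$, and repeat the following for $j=1,\dots,m-1$.

**Step 1: Restore order.** Put $h=\max(g_j,f_{j+1})$, and let $G_s$ be its distribution function in group $s$.

**Step 2: Restore parity by moving upward.** Put $G=\min_sG_s$. With a fresh uniform variable $\zeta$, set
$$
V=G_S(h-)+\zeta\{G_S(h)-G_S(h-)\},\qquad g_{j+1}=G^{-1}(V).
$$

Each correction may force another at the next level. The corrections nevertheless accumulate only additively.

**Proposition 2.** *Suppose $r_s\ge r$ for all $s$. Lifting returns fair predictors $g_1\le\dots\le g_m$ with $g_j\ge f_j$ and*
$$
\mathbb E(g_j-f_j)\le\frac1r\sum_{i<j}\mathbb E(f_i-f_{i+1})_+.
$$
*If the inputs lie in $[0,1]$, so do the outputs.*

### 4.2 Thinning

Lifting makes everyone pay for crossing in the smallest group. The second procedure avoids this. It takes inputs in $[0,1]$ and an integer $n\ge1$.

**Step 1: Round and sort.** Draw one uniform variable $\zeta$ and put $f_j'=\lceil nf_j-\zeta\rceil/n$. Sort these values into $h_1\le\dots\le h_m$.

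**Step 2: Discard.** Consider the events
$$
V_{jk}=\{h_j=k/n\}\quad(1\le j\le m,\ 0\le k\le n),
$$
$$
W_{jk}=\{h_j\le k/n<h_{j+1}\}\quad(1\le j<m,\ 0\le k<n).
$$
For each such event $A$ that occurs, independently mark an individual of group $s$ with probability $(1-\mathbb P(A)/\mathbb P_s(A))_+$. An individual with no mark is *kept* and receives $g=h$.

**Step 3: Refill.** Let $\eta_s=\mathbb P_s(\text{not kept})$ and
$$
\lambda_{sj}(\{k/n\})=\mathbb P(V_{jk})-\mathbb P_s(V_{jk},\text{ kept}).
$$
For an individual who is not kept, let $g_j$ be the quantile function of $\lambda_{sj}/\eta_s$ evaluated at a fresh uniform variable, the same for all $j$.

Removing surplus mass and then filling the deficit is the idea behind maximal coupling and the rounding of transport plans in Altschuler et al. (2017). The events $W_{jk}$ are added here so that the deficit can be filled without crossing.

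**Proposition 3.** *Thinning is well defined and returns fair predictors $g_1\le\dots\le g_m$ in $[0,1]$. With $D_s(j,k)=\mathbb P_s(h_j\le k/n)-\mathbb P(h_j\le k/n)$,*
$$
\mathbb P(g\ne h)\le2\sum_sr_s\sum_{j=1}^m\sum_{k=0}^{n-1}|D_s(j,k)|.
$$

## 5 The price of non-crossing

We begin with finitely many levels, where lifting is optimal in the worst case up to a universal constant.

**Theorem 2 (Finitely many levels).** *Let $2\le m<\infty$ and $0<r\le1/2$.*

*(i) If all group shares are at least $r$, then*
$$
\Delta_m^\uparrow\le\Big\{1+\frac{m(m+1)}r\Big\}\Delta_m.
$$

*(ii) There is a two-group model with $r_0=r$ and $Y\in[0,1]$ in which*
$$
\Delta_m^\uparrow\ge\frac{m(m+1)}{128\,r}\,\Delta_m>0.
$$

With all levels there is no finite ratio, and the right comparison is a power law. Define
$$
\omega(\delta,r)=\min\{\delta^{1/3},(\delta/r)^{1/2}\}.
$$

**Theorem 3 (All levels).** *Let $0<r\le1/2$.*

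*(i) If $Y\in[0,1]$ and all group shares are at least $r$, then $\Delta_\infty^\uparrow\le30\,\omega(\Delta_\infty,r)$.*

*(ii) For every $\delta\in(0,1]$, there is a two-group model with $Y\in[0,1]$ and both shares at least $r$ such that $\Delta_\infty\le\delta$ and $\Delta_\infty^\uparrow\ge2^{-11}\omega(\delta,r)$.*

In particular, for $Y\in[0,1]$ we have $\Delta_\infty^\uparrow\le30\Delta_\infty^{1/3}$, whatever the number and sizes of the groups, and the exponent cannot be raised. For two groups of equal size, the sharp exponent is $1/2$.

Both lower bounds come from one construction.

**Example 1.** Fix $r_0,a\in(0,1/2]$ and levels $\tau_-<\tau_+$ in $\mathcal T_m\cap[1/4,3/4]$, consecutive if $m$ is finite. Put
$$
b=\tau_+-\tau_-,\qquad c=(\tau_-+\tau_+)/2,\qquad y_\pm=(1\pm a)/2.
$$
Let $[y,y';p]$ be the law with mass $p$ at $y$ and mass $1-p$ at $y'>y$. Group 0 has four equally likely types $A_1,\dots,A_4$, and group 1 has four equally likely types $B_1,\dots,B_4$. The feature $X$ records the type. The table gives the conditional laws and a family of predictions $f_\tau$.

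| Type | Law of $Y$ | $\tau\le c-b$ | $c-b<\tau\le c$ | $c<\tau\le c+b$ | $\tau>c+b$ |
|---|---|---|---|---|---|
| $A_1$ | $[y_-,y_+;c]$ | $y_-$ | $\boxed{y_+}$ | $\boxed{y_-}$ | $y_+$ |
| $A_2$ | $[0,1;c]$ | $0$ | $0$ | $1$ | $1$ |
| $A_3$ | $[y_+,1;c-b]$ | $y_+$ | $1$ | $1$ | $1$ |
| $A_4$ | $[0,y_-;c+b]$ | $0$ | $0$ | $0$ | $y_-$ |
| $B_1$ | $[y_-,1;c-b]$ | $y_-$ | $1$ | $1$ | $1$ |
| $B_2$ | $[y_+,1;c]$ | $y_+$ | $y_+$ | $1$ | $1$ |
| $B_3$ | $[0,y_-;c]$ | $0$ | $0$ | $y_-$ | $y_-$ |
| $B_4$ | $[0,y_+;c+b]$ | $0$ | $0$ | $0$ | $y_+$ |

In each prediction column the two groups receive the same four values, so the family is fair. Every entry is the true conditional quantile except the two boxed ones, which cross. Sorting returns the true quantiles, whose group-wise laws are at Kolmogorov–Smirnov distance $1/4$ in the two middle ranges of $\tau$.

**Proposition 4.** *In Example 1,*
$$
\Delta_m\le\frac{r_0a}{4m(m+1)}\ \text{ if }m<\infty,\qquad \Delta_m\le\frac{r_0ab^2}4\ \text{ if }m=\infty.
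$$
*In both cases, $\Delta_m^\uparrow\ge2^{-9}\min\{r_0,a,b^2\}$.*

Thus parity alone costs at most the product of three small quantities, while parity with order costs at least their minimum, up to constants.

The example has a discrete response. The ratio of the two prices is also unbounded in models with densities.

**Proposition 5.** *There is a universal constant $c_0>0$ with the following properties.*

*(i) For $0<a\le1/16$ and $0<r_0\le1/2$, there is a two-group model with $Y\in[0,1]$ and conditional densities at most $2$ such that $\Delta_\infty\le r_0a^4$ and $\Delta_\infty^\uparrow\ge c_0\min\{r_0,a^3\}$.*

*(ii) For $0<r_0\le1/64$, there is a two-group Gaussian location-scale model such that $\Delta_2\le r_0^{3/2}$ and $\Delta_2^\uparrow\ge c_0r_0$.*

## 6 Discussion

In the scalar model of Feng et al. (2026), one family of quantile predictors is simultaneously fair, ordered, and optimal under parity at every level. Theorem 1 shows that no such family need exist in a location-scale model. Theorems 2 and 3 give the worst-case order of the loss from insisting on the first two properties.

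Two questions remain. First, we do not know the sharp exponents under regularity conditions. Proposition 5(i) shows that with conditional densities at most 2, the exponent is at most $3/4$ for equal groups and at most $3/7$ for arbitrary shares. We have no matching upper bounds for that class or for Gaussian models.

Second, our results concern population risks. The lower bounds apply to any fitted family that is exactly fair and non-crossing, whatever the sample size. The two procedures use the laws of the input predictions, and we have not analyzed the effect of estimating these from unlabeled data.

## A Appendix

### A.1 Technical details

**Proof of Theorem 1(i).** Both minimizers have finite risk, so they are integrable. Fix a rational $t$, and suppose that
$$
A=\{S=s,\ f>t,\ r_sF(t)>\tau\}
$$
has positive probability. Let $w(f)=\mathbb P_s(A\mid f)$, with $w=0$ on $(-\infty,t]$. Replace the prediction by $t$ on $A$. In each other group, replace it by $t$ with probability $w(f)$. Given $f$, the chance of replacement is the same in all groups, so the new predictor is fair.

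Put $M=\mathbb E[w(f)(f-t)]\in(0,\infty)$. By (1), the contribution of group $s$ to the risk falls by strictly more than
$$
r_s(\tau/r_s-\tau)M=(1-r_s)\tau M.
$$
The contribution of the other groups rises by at most $(1-r_s)\tau M$. This contradicts optimality, so $A$ is null.

In the same way, $\{S=s,\ f'<t,\ r_s(1-F(t))>1-\tau'\}$ is null. Here we raise the prediction to $t$. Per unit of mean displacement, group $s$ gains strictly more than $(1-r_s)(1-\tau')$, and the other groups lose at most that amount.

Hence, almost surely on $\{S=s,\ f'<t<f\}$,
$$
r_s=r_sF(t)+r_s(1-F(t))\le\tau+1-\tau'=\alpha.
$$
If $r_s>\alpha$, this event is null for every rational $t$. ∎

**Proof of Theorem 1(ii).** *The model.* Put $p=\tau/\alpha\in(0,1)$. Since $r_0<\alpha$, we have $r_0p<\tau$ and $r_0(1-p)<1-\tau'$. Therefore
$$
\beta=\frac{\tau-r_0p}{r_1},\qquad\beta'=\frac{\tau'-r_0p}{r_1}
$$
satisfy $0<\beta<\beta'<1$.

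Let $X$ be uniform on $\{1,\dots,n\}$ and independent of $S$. For a small $\eta\in(0,1/2)$, put
$$
y_j=j\quad(1\le j\le n),\qquad y_j'=j+\eta\quad(j<n),\qquad y_n'=n+1.
$$
Type $j$ of group 1 has the Gaussian distribution function $F_{1j}$ whose $\beta$-quantile is $y_j$ and whose $\beta'$-quantile is $y_j'$. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(p)$. For a small $\kappa>0$, type $i$ of group 0 has
$$
F_{0i}(t)=\Phi\{z+\kappa\psi_i'(t)\},
$$
where
$$
\psi_i(t)=(t-i-\tfrac12)^2\quad(i<n),\qquad \psi_n(t)=t^2/(n+1)^2.
$$
Each $\psi_i'$ is affine and strictly increasing, so these laws are Gaussian.

*Reduction to an assignment problem.* We use the pairing argument familiar from matching for teams (Carlier and Ekeland, 2010). Let $C_{si}(q)$ be the conditional pinball risk at level $\tau$ of type $i$ in group $s$. Put
$$
M_{ij}=\min_q\{r_0C_{0i}(q)+r_1C_{1j}(q)\}.
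$$
The minimum is attained only at the $\tau$-quantile $q_{ij}$ of $r_0F_{0i}+r_1F_{1j}$.

Given a fair $f$, glue the two group-wise laws of $(X,f)$ along their common second marginal. This gives $(I,J,V)$, with $I$ and $J$ uniform, such that the risk of $f$ is
$$
\mathbb E[r_0C_{0I}(V)+r_1C_{1J}(V)]\ge\mathbb EM_{IJ}.
$$
Equality holds only if $V=q_{IJ}$ almost surely. By Birkhoff's theorem, the law of $(I,J)$ is a mixture of laws supported on permutations. Suppose that a unique permutation $\varpi$ minimizes $\sum_iM_{i\varpi(i)}$. Then the unique fair minimizer predicts $q_{i\varpi(i)}$ for type $i$ of group 0 and for type $\varpi(i)$ of group 1.

*Expansion in $\kappa$.* By (1), up to constants depending on $i$ alone or $j$ alone, the objective defining $M_{ij}$ is
$$
r_1\int_0^q(F_{1j}-\beta)+r_0\int_0^q(F_{0i}-p).
$$
The first term is uniquely minimized at $y_j$. As $\kappa\to0$, the second equals $\kappa r_0\Phi'(z)\{\psi_i(q)-\psi_i(0)\}+O(\kappa^2)$, locally uniformly in $q$. Convexity gives $q_{ij}\to y_j$. We bound the minimum above by evaluating at $y_j$, and below by replacing the first term at $q_{ij}$ with its minimum. This gives
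$$
M_{ij}=(\text{a term in }i)+(\text{a term in }j)+\kappa r_0\Phi'(z)\psi_i(y_j)+o(\kappa).
$$
So a unique minimizer of $\sum_i\psi_i(y_{\varpi(i)})$ is the unique optimal assignment for small $\kappa$. The same holds at level $\tau'$, with $y_j'$ in place of $y_j$.

*The two assignments.* At level $\tau$ the available values are $1,\dots,n$. Type $i<n$ has least cost exactly at $i$ and $i+1$, and type $n$ exactly at $1$. The only assignment giving every type its least cost is $n\mapsto1$ and $i\mapsto i+1$ for $i<n$.

At level $\tau'$, first put $\eta=0$ in the assignment costs. The identity costs $(n-1)/4+1$. Giving the value $n+1$ to a type $i<n$ costs at least $(n-1)/4+2$. Among the remaining assignments, only the identity gives every $i<n$ its least cost $1/4$. So the identity is the unique optimum, and it remains so for small $\eta>0$.

Fix such an $\eta$ and let $\kappa\to0$. For each type $i<n$ of group 0, we have $f\to i+1$ and $f'\to i+\eta$. All these types cross once $\kappa$ is small. ∎

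**Proof of Proposition 1.** Let $g_\tau$ be the lower conditional $\tau$-quantile of $Y$ given $U$. This family is fair and non-crossing, and $g_\tau$ minimizes the pinball risk among functions of $U$. This proves the first claim. If both minimizers in Theorem 1(ii) were functions of $U$, uniqueness would make them equal to $g_\tau$ and $g_{\tau'}$, which do not cross. ∎

**Proof of Proposition 2.** We use the distributional transform (Rüschendorf, 2009): within each group, $V$ is uniform and $G_S^{-1}(V)=h$ almost surely. Thus $g_{j+1}$ has distribution function $G$ in every group. Since $G\le G_s$, we have $g_{j+1}\ge h=\max(g_j,f_{j+1})$. If $h\in[0,1]$, then $G$ is supported on $[0,1]$.

Both $f_j$ and $g_j$ are fair, and $g_j\ge f_j$. Hence
$$
e_j(t):=\mathbb P_s(f_j\le t<g_j)=\mathbb P_s(g_j>t)-\mathbb P_s(f_j>t)
$$
does not depend on $s$. By the definition of $G$,
$$
\begin{aligned}
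e_{j+1}(t)&=\max_s\{\mathbb P_s(h>t)-\mathbb P_s(f_{j+1}>t)\}=\max_s\mathbb P_s(f_{j+1}\le t<g_j)\\
&\le e_j(t)+\max_s\mathbb P_s(f_{j+1}\le t<f_j)\\
&\le e_j(t)+r^{-1}\mathbb P(f_{j+1}\le t<f_j).
\end{aligned}
$$
Integrate over $t$ and iterate from $e_1=0$. ∎

**Proof of Proposition 3.** For each event $A$ of Step 2, the marking rule gives $\mathbb P_s(A,\text{ kept})\le\mathbb P(A)$. Taking $A=V_{jk}$ shows that $\lambda_{sj}$ is nonnegative, and its total mass is $\eta_s$. Taking $A=W_{jk}$ and using $h_j\le h_{j+1}$ gives
$$
\lambda_{sj}([0,k/n])-\lambda_{s,j+1}([0,k/n])=\mathbb P(W_{jk})-\mathbb P_s(W_{jk},\text{ kept})\ge0.
$$
So when $\eta_s>0$, the laws $\lambda_{sj}/\eta_s$ increase stochastically with $j$, and Step 3 returns an ordered vector. By the definition of $\lambda_{sj}$, the law of $g_j$ in every group is the pooled law of $h_j$.

A union bound gives $\eta_s\le\sum_A\{\mathbb P_s(A)-\mathbb P(A)\}_+$. With $D_s(j,-1)=D_s(j,n)=0$, the differences in this sum are
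$$
D_s(j,k)-D_s(j,k-1)\ \text{ for }V_{jk},\qquad D_s(j,k)-D_s(j+1,k)\ \text{ for }W_{jk}.
$$
Since $(x-y)_+\le x_++(-y)_+$, each of the two collections contributes at most $\sum_{j,k}|D_s(j,k)|$. Averaging over $s$ completes the proof. ∎

**Lemma 1.**

*(a) For $\tau<\tau'$ and all $q,q',t$,*
$$
\ell_\tau(q,t)+\ell_{\tau'}(q',t)\ge(\tau'-\tau)\mathbf 1\{q'\le t<q\}.
$$

*(b) Let $Y$ and $g_1,\dots,g_m$ lie in $[0,1]$, and let $\tau_j=(j-1+\theta)/m$ with $\theta\in(0,1)$. Put $g_\tau=g_j$ for $\tau\in I_j=((j-1)/m,j/m]$. Then*
$$
\int_0^1\mathcal E_\tau(g_\tau)\,d\tau\le\frac2m\sum_j\mathcal E_{\tau_j}(g_j)+\frac1{m^2}.
$$

*(c) Let $g$ be a non-crossing family on $\mathcal T_m$, where $2\le m\le\infty$. For every $\tau_0\in\mathcal T_m$ and every $t$,*
$$
\int\ell_\tau(g_\tau,t)\,d\pi_m(\tau)\ge\tfrac12\,\ell_{\tau_0}(g_{\tau_0},t)^2.
$$

**Proof of Lemma 1.** (a) If $q'\le t<q$, the left side is $(F(t)-\tau)_++(\tau'-F(t))_+\ge\tau'-\tau$.

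(b) Only $t\in[0,1)$ contributes to (2). Fix such a $t$. If $|F(t)-\tau_j|\ge1/m$, then $\ell_\tau(g_j,t)\le2\ell_{\tau_j}(g_j,t)$ on $I_j$. At most two indices $j$ remain. For them, use $\ell_\tau\le\ell_{\tau_j}+|\tau-\tau_j|$ and $\int_{I_j}|\tau-\tau_j|\,d\tau\le1/(2m^2)$. Sum over $j$, integrate over $t$, and take expectations.

(c) Let $d=\ell_{\tau_0}(g_{\tau_0},t)>0$. If $g_{\tau_0}\le t$, then $F(t)=\tau_0-d\ge0$. Every level $\tau\in(\tau_0-d,\tau_0]$ has $g_\tau\le t$, and so $\ell_\tau(g_\tau,t)=d-(\tau_0-\tau)$. For $m=\infty$ these levels contribute $d^2/2$. For finite $m$ they contribute
$$
\frac1m\sum_{i\ge0}\Big(d-\frac i{m+1}\Big)_+\ge\frac{m+1}m\int_0^d(d-x)\,dx\ge\frac{d^2}2.
$$
If $g_{\tau_0}>t$, argue in the same way with the levels in $[\tau_0,\tau_0+d)$. ∎

**Proof of Proposition 4.** By (1), the tabulated family has excess risk $r_0a|\tau-c|/4$ at each level $\tau\in(c-b,c+b]$, and zero elsewhere. For $m=\infty$ this integrates to $r_0ab^2/4$. For finite $m$ the only such levels are $c\pm b/2$, and $b=1/(m+1)$. This proves the two upper bounds.

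Now let $g$ be fair and non-crossing, and write $g^\pm=g_{\tau_\pm}$. Let $\mathbb P_T$ denote probability given type $T$. Take thresholds
$$
u\in J_1=(0,y_-),\qquad t\in J_2=(y_-,y_+),\qquad v\in J_3=(y_+,1).
$$
Since $g^-\le g^+$, at least one of the four events
$$
\{g^-\le u\},\quad\{u<g^-\le t\},\quad\{t<g^+\le v\},\quad\{g^+>v\} \tag{3}
$$
occurs. Each of the two middle events $E$ concerns a single level, so parity gives
$$
\mathbb P_{A_1}(E)\le4\mathbb P_0(E)=4\mathbb P_1(E)=\sum_{i=1}^4\mathbb P_{B_i}(E).
$$
Enlarging $E$ separately for each $B_i$, we obtain
$$
\begin{aligned}
1\le{}&\mathbb P_{A_1}(g^-\le u)+\mathbb P_{A_1}(g^+>v)\\
&+\mathbb P_{B_1}(g^-\le v)+\mathbb P_{B_2}(g^-\le t)+\mathbb P_{B_3}(g^->u)+\mathbb P_{B_4}(g^->u)\\
&+\mathbb P_{B_1}(g^+\le v)+\mathbb P_{B_2}(g^+\le v)+\mathbb P_{B_3}(g^+>t)+\mathbb P_{B_4}(g^+>u).
\end{aligned} \tag{4}
$$
On each of these ten events, the loss $\ell$ at the corresponding level and threshold is at least the number $d$ listed below.

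| Type | Event | Value of $F$ | $d$ |
|---|---|---|---|
| $A_1$ | $g^-\le u$ | $F(u)=0$ | $1/4$ |
| $A_1$ | $g^+>v$ | $F(v)=1$ | $1/4$ |
| $B_2$ | $g^-\le t$ | $F(t)=0$ | $1/4$ |
| $B_3$ | $g^+>t$ | $F(t)=1$ | $1/4$ |
| $B_1$ | $g^-\le v$, and $g^+\le v$ | $F(v)=c-b$ | $b/2$ |
| $B_2$ | $g^+\le v$ | $F(v)=c$ | $b/2$ |
| $B_3$ | $g^->u$ | $F(u)=c$ | $b/2$ |
| $B_4$ | $g^->u$, and $g^+>u$ | $F(u)=c+b$ | $b/2$ |

For a type $T$ of population probability $w_T$ and an interval $J$, put
$$
\mathcal E(T,J)=w_T\,\mathbb E_T\int_J\int\ell_\tau(g_\tau,y)\,d\pi_m(\tau)\,dy.
$$
Over the eight types and the three intervals, these numbers sum to at most $\mathcal E(g)$. By Lemma 1(c), a term of (4), averaged uniformly over its threshold in $J$, is at most
$$
\frac{2\,\mathcal E(T,J)}{w_T\,|J|\,d^2}. \tag{5}
$$

We have $w_{A_1}=r_0/4$, $w_{B_i}\ge1/8$, $|J_1|=|J_3|\ge1/4$ and $|J_2|=a$. The coefficient of $\mathcal E(T,J)$ in (5) is therefore at most $512/r_0$ in the first two rows, $256/a$ in the next two, and $256/b^2$ for each remaining event. Only the pairs $(B_1,J_3)$ and $(B_4,J_1)$ occur more than once, and each occurs twice. Averaging (4) thus gives
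$$
1\le\frac{512\,\mathcal E(g)}{\min\{r_0,a,b^2\}}.\qquad∎
$$

**Proof of Theorem 2.** (i) Let $f$ be a fair family, and write $\tau_j=j/(m+1)$ and $f_j=f_{\tau_j}$. Integrating Lemma 1(a) over $t$ gives
$$
\sum_{i<m}\mathbb E(f_i-f_{i+1})_+\le2(m+1)\sum_i\mathcal E_{\tau_i}(f_i)=2m(m+1)\mathcal E(f).
$$
Apply lifting. By (1) and Proposition 2,
$$
\mathcal E_{\tau_j}(g_j)\le\mathcal E_{\tau_j}(f_j)+(1-\tau_j)\frac{2m(m+1)}r\,\mathcal E(f).
$$
The average of $1-\tau_j$ over $j$ is $1/2$. Average over $j$ and take the infimum over $f$.

(ii) Use Example 1 with $r_0=r$, $\tau_-=\lfloor m/2\rfloor/(m+1)$, $b=1/(m+1)$ and $a=\min\{r,b^2\}$. Both $\tau_-$ and $\tau_+$ lie in $[1/4,3/4]$. Proposition 4 gives $\Delta_m^\uparrow\ge a/512$ and $\Delta_m\le ra/\{4m(m+1)\}$, which yields the stated ratio. Part (i) then shows that $\Delta_m>0$. ∎

**Proof of Theorem 3.** (i) The constant predictor $1/2$ shows that $\Delta_\infty\le\Delta_\infty^\uparrow\le1/2$. Fix $\delta\in(\Delta_\infty,1]$ and a fair family $f$ with $\mathcal E(f)\le\delta$. Clipping to $[0,1]$ keeps parity and does not increase the risk, so we assume $f_\tau\in[0,1]$.

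Let $m\ge1$ be an integer, to be chosen below. By averaging over $\theta\in(0,1)$, we can find levels $\tau_j=(j-1+\theta)/m$ such that the predictors $f_j=f_{\tau_j}$ satisfy
$$
\sum_j\mathcal E_{\tau_j}(f_j)\le m\delta. \tag{6}
$$

*The square-root bound.* Lemma 1(a) and (6) give $\sum_{i<m}\mathbb E(f_i-f_{i+1})_+\le2m^2\delta$. By (1) and Proposition 2, lifting raises each excess risk by at most $2m^2\delta/r$. The step family of Lemma 1(b) built from its output is fair and non-crossing. Since $r\le1/2$,
$$
\Delta_\infty^\uparrow\le2\delta+4m^2\delta/r+m^{-2}\le5m^2\delta/r+m^{-2}.
$$
If $\delta\le r$, take $m=\lfloor(r/\delta)^{1/4}\rfloor$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $\Delta_\infty^\uparrow\le9(\delta/r)^{1/2}$. If $\delta>r$, this bound is trivial.

*The cube-root bound.* Apply thinning to $f_1,\dots,f_m$. Each rounded predictor $f_j'$ is fair, and $|f_j'-f_j|\le1/n$. Moreover, $f_j'\le k/n$ if and only if $f_j\le t_k:=(k+\zeta)/n$.

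Fix $k\in\{0,\dots,n-1\}$. The binary sequence $(\mathbf 1\{h_j\le k/n\})_j$ is the nonincreasing rearrangement of $(\mathbf 1\{f_j\le t_k\})_j$. The positions at which the two differ can be split into disjoint pairs $i<j$ with $f_j\le t_k<f_i$. Applying Lemma 1(a) to each pair gives
$$
\sum_j\big|\mathbf 1\{h_j\le k/n\}-\mathbf 1\{f_j'\le k/n\}\big|\le2m\sum_j\ell_{\tau_j}(f_j,t_k).
$$
The variable $t_k$ is uniform on $(k/n,(k+1)/n)$ and independent of $(X,S,f_1,\dots,f_m)$. Hence $\mathbb E\sum_k\ell_{\tau_j}(f_j,t_k)=n\mathcal E_{\tau_j}(f_j)$. By (6) and the fairness of $f_j'$,
$$
\sum_sr_s\sum_{j,k}\big|\mathbb P_s(h_j\le k/n)-\mathbb P(f_j'\le k/n)\big|\le2m^2n\delta.
$$
By convexity, the same bound holds with $\mathbb P$ in place of $\mathbb P_s$. The triangle inequality gives $\sum_sr_s\sum_{j,k}|D_s(j,k)|\le4m^2n\delta$. Proposition 3 then gives $\mathbb P(g\ne h)\le8m^2n\delta$.

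By (1), the sum of the conditional risks of predictions $z_1,\dots,z_m$ depends on their order only through $-\sum_j\tau_jz_j$. Sorting therefore does not increase it. Rounding costs at most $1/n$ per level, and replacing $h$ by $g$ costs at most $\mathbb P(g\ne h)$ per level. Thus
$$
\frac1m\sum_j\mathcal E_{\tau_j}(g_j)\le\delta+\frac1n+8m^2n\delta.
$$
Take $n=m^2$ and apply Lemma 1(b) to get $\Delta_\infty^\uparrow\le18m^4\delta+3m^{-2}$. With $m=\lfloor\delta^{-1/6}\rfloor$, this is at most $30\delta^{1/3}$. Letting $\delta\downarrow\Delta_\infty$ in both bounds proves (i).

(ii) Put $\epsilon=\omega(\delta,r)/4\le1/4$. Use Example 1 with
$$
r_0=\max\{r,\epsilon\},\qquad a=\epsilon,\qquad b=\sqrt\epsilon,\qquad c=1/2.
$$
Both shares are at least $r$. By Proposition 4,
$$
\Delta_\infty\le\max\{r\epsilon^2,\epsilon^3\}\le\delta,\qquad\Delta_\infty^\uparrow\ge2^{-9}\epsilon=2^{-11}\omega(\delta,r).\qquad∎
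$$

**Proof of Proposition 5.** Below, $C$ denotes a universal constant that may change from line to line.

(i) Start from Example 1 with $m=\infty$, $c=1/2$ and $b=a^{3/2}\le a/4$. Add $\tau-1/2$ to every conditional quantile function and to every tabulated prediction. The law $[y,y';p]$ becomes the law with density one on
$$
[y-\tfrac12,\ y+p-\tfrac12]\ \cup\ [y'+p-\tfrac12,\ y'+\tfrac12].
$$
The shifted family is still fair. For type $A_1$, the function $F$ lies between $\tau$ and $1/2$ on the interval separating the prediction from the true quantile. So, as before, $\Delta_\infty\le r_0ab^2/4=r_0a^4/4$.

Inequality (4) used only parity, order, the type probabilities and $u<t<v$, so it still holds. Average it over
$$
J_1=(\tfrac1{16},\tfrac18),\qquad J_2=(\tfrac12-\tfrac a4,\tfrac12+\tfrac a4),\qquad J_3=(\tfrac78,\tfrac{15}{16}).
$$
We check the table in the proof of Proposition 4. The values of $F$ in its last four rows are unchanged. For $A_1$ we have $F(u)\le5/32$ and $F(v)\ge27/32$, so $d=1/4$ remains valid. For $B_2$ we have $F(t)\le1/2-a/4$, and for $B_3$ we have $F(t)\ge1/2+a/4$. Since $a/4-b/2\ge a/8$, the two rows involving $t$ hold with $d=a/8$.

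By (5), every fair non-crossing $g$ satisfies
$$
1\le C\,\mathcal E(g)\,(r_0^{-1}+a^{-3}+b^{-2}),
$$
and $b^2=a^3$. Finally, map $[-1/2,3/2]$ affinely onto $[0,1]$. This halves both prices and doubles the densities.

(ii) Let $N[y,y']$ be the Gaussian law whose $1/3$- and $2/3$-quantiles are $y$ and $y'$. Put $a=\sqrt{r_0}\le1/8$. Each group has two equally likely types:
$$
A_1=N[-a,a],\quad A_2=N[-1,1]\quad\text{in group 0},
$$
$$
B_1=N[a,1],\quad B_2=N[-1,-a]\quad\text{in group 1}.
$$
Exchanging the two true quantiles of $A_1$, and leaving the others unchanged, gives a fair family. By (1), $\Delta_2\le r_0a=r_0^{3/2}$.

Let $g^-\le g^+$ be fair predictors at the two levels. Take $u\in(-1/2,-1/4)$, $t\in(-a/2,a/2)$ and $v\in(1/4,1/2)$. Applying parity to the events (3) gives
$$
\begin{aligned}
1\le{}&\mathbb P_{A_1}(g^-\le u)+\mathbb P_{A_1}(g^+>v)+\mathbb P_{B_2}(g^->u)+\mathbb P_{B_1}(g^+\le v)\\
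&+\mathbb P_{B_1}(g^-\le t)+\mathbb P_{B_2}(g^+>t).
\end{aligned}
$$
Since $u<-2a$ and $v>2a$, the loss $\ell$ on the first two events is at least $1/3-\Phi\{2\Phi^{-1}(1/3)\}>0$. The densities of $B_1$ and $B_2$ are at least $1/C$ on $[-1,1]$. So the loss is at least $1/C$ on the next two events, and at least $a/C$ on the last two. Averaging over $u,t,v$ and using (2) yields
$$
1\le C\,\mathcal E(g)\,(r_0^{-1}+1+a^{-2}).
$$
As $a^2=r_0$, this gives $\Delta_2^\uparrow\ge c_0r_0$. ∎
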